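\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\I{{\mathbb{I}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\A{{\mathcal{A}}}
\def\Ca{{\mathcal{C}}}
\def\In{{\mathcal{I}}}
\def\G{{\mathcal{G}}}
\def\D{{\mathcal{D}}}
\def\TV{{\mathrm{TV}}}
\def\Relu{{\mathrm{Relu}}}
\def\eps{\varepsilon}

\begin{document}

\title{A Fourth-root Law for\\ Information-theoretically Safe Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines, up to logarithmic factors, how much robustness against targeted attacks a classifier can gain by keeping its parameters secret. The attacker knows the data distribution, has unlimited computing power, and makes polynomially many label queries. For Euclidean perturbations in dimension $n$, the answer is a factor $n^{1/4}$ in the radius. An attack with $\widetilde O(n^2)$ queries is given which works for every data distribution and every classifier: if two classes cannot be separated robustly at radius $r$, it finds adversaries at radius $\widetilde O(n^{1/4})r$. Conversely, a secret classifier is constructed which is unconditionally safe against all adaptive attacks with $\exp(n^{o(1)})$ queries at radius $n^{1/4-o(1)}r$, although no classifier separates its classes robustly at radius $r$. The exponent is $1/(2p)$ for the $\ell_p$ norm with $1\le p\le2$, and $1/2$ for the $\ell_\infty$ norm.
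\end{abstract}

\section{Introduction}

Small changes to an input can make a classifier change its answer~\cite{Sz}. For many data distributions this cannot be repaired by better training, because the classes themselves lie close together~\cite{MDM,BCM,PJ}. One may still hope that such adversarial samples, or adversaries, are impossible to find when the classifier is kept secret.

Yu and Gao~\cite{YG} pursued this hope under the name of \emph{information-theoretic safety}. They classify with the piecewise constant bias part of a Relu network, and they hide the gradient of the network behind a secret random matrix. They prove that certain gradient attacks then move in a random direction. This leaves open the question behind their work, which matters because defenses that hide gradients have often been broken by attacks designed later~\cite{ACW}:
\begin{quote}
How much safety can secrecy provide against \emph{all} attacks that query the classifier?
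\end{quote}
We answer this question for targeted attacks, with no assumption on the data distribution or on the structure of the classifier.

\subsection{Contributions}

Let $\I=[0,1]$, let $\mu$ be a public distribution on $\I^n$, and let $f$ be a secret classifier. The attacker receives a sample of class $0$ and looks for a nearby point of class $1$. We compare its success rate at radius $R$ with the \emph{intrinsic rate} at radius $r$, which is the least error that any classifier of the same two classes can achieve against a white-box attack. The largest ratio $R/r$ that the defender can force is the gain of secrecy.

First, a universal attack is given (Theorem~\ref{th-attack}). With $\widetilde O(n^2)$ label queries it reaches the intrinsic rate, up to an arbitrarily small constant, at Euclidean radius $R=\widetilde O(n^{1/4})r$. For comparison, Gaussian noise has to have length of order $\sqrt n\,r$ to hide a displacement of length $r$. In an arbitrary metric space covered by $e^H$ balls of radius $r/2$, the attack needs radius $O(\sqrt H)r$.

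Second, two consequences are drawn. Every classifier that is safe against query attacks at Euclidean radius $R$ can be replaced by one that is robust at radius $R/\widetilde O(n^{1/4})$ with no secret at all (Corollary~\ref{cor-open}). Also, concentration of measure for an \emph{arbitrary} distribution on $\I^n$ can be realized with polynomially many queries, at a loss of $\widetilde O(n^{1/4})$ in distance (Corollary~\ref{cor-conc}).

Third, a classifier is constructed that attains this gain (Theorem~\ref{th-safe}). It is safe against every adaptive attack with a bounded number of queries, and the proof uses no cryptographic assumption. In the Euclidean case the data distribution is just the uniform distribution on a Boolean cube.

Together these results give the exact exponent of the gain for $\ell_p$, $1\le p\le 2$, and for $\ell_\infty$ (Theorem~\ref{th-main}).

\subsection{Related work}

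Two lines of work give query attacks with guarantees. The first restricts the classifier. Lowd and Meek~\cite{LM} asked for attacks whose cost is within a given factor of the optimum, and found them for linear classifiers. Nelson et al.~\cite{Nel} treated classifiers with a convex class.

The second restricts the distribution. Mahloujifar and Mahmoody~\cite{MM} and Etesami, Mahloujifar and Mahmoody~\cite{EMM} made concentration of measure algorithmic for product distributions under the Hamming distance. Beigi, Etesami, Mahmoody and Najafi~\cite{BEMN} did so for the Gaussian distribution under the Euclidean distance. They also asked how cheaply one high-dimensional distribution can be transported to another by an efficient algorithm, and they attained the Knothe--Rosenblatt cost for product sources. These algorithms run in polynomial time. Ours is efficient only in queries, which is the relevant resource for information-theoretic safety. In return it applies to all distributions, and it is compared with the optimal transport between the two given classes.

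On the side of the defender, G{\l}uch and Urbanke~\cite{GU} studied attackers with unlimited computation and limited queries, and proved lower bounds for particular learning algorithms and defenses. Garg et al.~\cite{GJMM} obtained robustness from computational hardness. The description of the best white-box error by optimal transport is due to Bhagoji, Cullina and Mittal~\cite{BCM} and to Pydi and Jog~\cite{PJ}.

Our proofs use several known ideas. Lemma~\ref{lm-entropy} is the entropy method for random walks; see~\cite{BDKY}. A related passage from vertex expansion to a fast random walk appears in~\cite{OZ}. Transport along a heat flow goes back to Otto and Villani~\cite{OV}. Keeping exact distributions while using noisy estimates is the idea of pseudo-marginal sampling~\cite{AR}. The bound on displacement in Appendix B is in the spirit of the Carne--Varopoulos bound~\cite{Car} and of Markov type~\cite{Ball}. The safe classifier is a relative of Talagrand's random DNF~\cite{Tal}, which was used for query lower bounds in~\cite{BB}.

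\vskip10pt
Section~\ref{sec-model} defines the model and states the main theorem. Section~\ref{sec-attack} gives the attack, and Section~\ref{sec-safe} gives the safe classifier. Section~\ref{sec-conc} lists what remains open. The longer proofs are in the appendices.

\section{Secret classifiers}\label{sec-model}

\subsection{Query attacks}

Let $(\Omega,d)$ be a metric space with a Borel probability measure $\mu$. A \emph{classifier} is a Borel map $f$ from $\Omega$ to a finite set of labels. Two labels are singled out: the source label $0$ and the target label $1$. For $i=0,1$, the \emph{mass} of class $i$ is $s_i=\mu(f=i)$, and $\mu_i$ denotes $\mu$ conditioned on $f=i$.

A \emph{$q$-query attack} $\A$ is a randomized procedure which receives a point $u$, evaluates $f$ at no more than $q$ adaptively chosen points, and returns a point $\A^f(u)$. It may depend on $\mu$, and its running time is not limited. Its \emph{adversary creation rate} at radius $R$ is
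\[
\Ca(f,\A,R)=P_{u\sim\mu_0}\big(f(\A^f(u))=1\ \text{ and }\ d(u,\A^f(u))\le R\big).
\]
A \emph{secret classifier} is a random classifier whose distribution is public. It is \emph{$(q,R,\delta)$-safe} if $\E_f\,\Ca(f,\A,R)\le\delta$ for every $q$-query attack $\A$.

As in~\cite{YG}, the classes are those predicted by $f$. The model also covers a public ground truth and a classifier with secret errors: let class $1$ be the error set.

\subsection{The intrinsic rate}

For $B\subset\Omega$ put $B^r=\{u:d(u,B)\le r\}$. The \emph{intrinsic rate} at radius $r$ is
\begin{equation}\label{eq-int}
\In(f,r)=\inf_{B\text{ Borel}}\big[\mu_1(\Omega\setminus B)+\mu_0(B^r)\big].
\end{equation}
Here $B$ is any new decision region for class $1$. The first term is the fraction of class $1$ that it rejects. The second is the fraction of class $0$ that a white-box attacker can move into it. Thus $\In(f,r)$ is the best total error available without secrecy. It lies in $[0,1]$, and the value $1$ means that nothing is better than a constant classifier.

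One cannot hope to compare query attacks with the white-box attack on $f$ itself. The defender could give label $1$ to one secret point near each sample, and no query would find it. Such adversaries are removed for free in \eqref{eq-int}. It is also necessary that $\mu$ be public, since otherwise all of class $1$ could be a single secret point.

\subsection{The gain of secrecy}

Let $\Omega=\I^n$ with the $\ell_p$ distance. Define $\G_p(n,q,\delta)$ as the infimum of the numbers $G$ with the following property. For every $\mu$ and every $r\ge1/n$ there is a $q$-query attack $\A$ such that
\[
\Ca(f,\A,Gr)\ge\In(f,r)-\delta
\]
for all classifiers $f$ with $s_0,s_1\ge\delta$. Put
\[
\alpha(p)=\frac1{2p}\quad(1\le p\le2),\qquad\alpha(\infty)=\frac12 .
\]

\begin{theorem}\label{th-main}
Let $p\in[1,2]\cup\{\infty\}$ and $0<\delta\le1/4$. There are $c,C>0$, depending only on $\delta$, such that for all large $n$ and all $n^3\le q\le\exp(n^{1/10})$,
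\[
c\Big(\frac n{\ln^9q}\Big)^{\alpha(p)}\le\G_p(n,q,\delta)\le C\,(n\ln^3n)^{\alpha(p)} .
\]
In particular, $\G_2(n,q,\delta)=n^{1/4+o(1)}$ whenever $n^3\le q\le\exp(n^{o(1)})$.
\end{theorem}

The theorem follows from Theorems~\ref{th-attack} and~\ref{th-safe}, as shown at the end of Section~\ref{sec-safe}.

\section{An attack method for every classifier}\label{sec-attack}

\subsection{The result and its consequences}

\begin{theorem}\label{th-attack}
Let $0<\eps\le1/8$, $H\ge1$ and $r>0$. Suppose that $\Omega$ is covered by at most $e^H$ balls of radius $r/2$. For every $\mu$ there is an attack $\A$ with at most $CH^2\eps^{-8}$ queries such that
\[
\Ca(f,\A,R)\ge\In(f,r)-8\eps
\]
for all classifiers $f$ with $s_0,s_1\ge\eps$. Here $C$ is an absolute constant, and one may take
\begin{enumerate}
\item[(i)] $R=C\eps^{-4}\sqrt H\,r$ in any metric space;
\item[(ii)] $R=C\big(\eps^{-6}\sqrt H\,\ln(H/\eps)\big)^{1/p}\,r$ if $\Omega$ is a subset of $\ell_p$ with $1\le p\le2$.
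\end{enumerate}
\end{theorem}

For $\I^n$ with any $\ell_p$ distance, a grid of side at most $r/n$ shows that we may take
\begin{equation}\label{eq-H}
H=n\ln(3+n/r).
\end{equation}
For images with a fixed number of gray levels and the $\ell_0$ distance, case (i) applies with $H=O(n)$. In the two corollaries below, $q$ and $R$ are the number of queries and the radius from Theorem~\ref{th-attack}.

\begin{corollary}\label{cor-open}
Let $f$ be a $(q,R,\delta)$-safe secret classifier which always has $s_0,s_1\ge\eps$. Then each realization of $f$ can be replaced by a classifier $g$ such that
\[
\E_f\sum_{i=0,1}P_{u\sim\mu_i}\big(g(u')\ne i\text{ for some $u'$ with }d(u,u')\le r/2\big)\le\delta+9\eps .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{th-attack} gives $\E_f\,\In(f,r)\le\delta+8\eps$. Choose $B$ within $\eps$ of the infimum in \eqref{eq-int}, and let $g$ be the indicator of $B^{r/2}$. Then $g=1$ within distance $r/2$ of each point of $B$, and $g=0$ within distance $r/2$ of each point outside $B^r$.
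\end{proof}

\begin{corollary}\label{cor-conc}
Suppose that $\mu(B^r)\ge1-\eps^2$ whenever $\mu(B)\ge\eps^2$. Then one $q$-query attack has $\Ca(f,\A,R)\ge1-9\eps$ for all $f$ with $s_0,s_1\ge\eps$.
\end{corollary}
\begin{proof}
If $\mu_1(B)\ge\eps$, then $\mu(B)\ge\eps^2$, and so $\mu_0(B^r)\ge1-\eps$. Otherwise $\mu_1(\Omega\setminus B)\ge1-\eps$. Hence $\In(f,r)\ge1-\eps$.
\end{proof}

The attack rests on three facts. A suitable random walk with steps of length $O(r)$ merges the two classes in $O(H)$ steps. After cancelling flows in opposite directions, the same change of distribution needs only $O(\sqrt H)$ actual moves. Finally, if the walk is tied to a noisy copy of the input, these moves add up to a Euclidean distance of only $\widetilde O(H^{1/4})r$.

\subsection{Random walks on the data}\label{sec-walk}

Split $\Omega$ into at most $e^H$ Borel cells, each contained in its own ball of the cover. Let $X$ be the set of centers of the balls whose cells have positive measure. For $x\in X$, write $\mu(x)$ for the measure of its cell, and put
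\[
\varphi_i(x)=\mu(f=i\mid\text{cell of }x),\qquad\nu_i(x)=\mu(x)\varphi_i(x)/s_i .
\]
So $\nu_i$ is the distribution of the cell of a sample from $\mu_i$, and $\nu_i\le\mu/\eps$. On $X$ we use the metric $\bar d=d/(2r)$. Put
\[
T=\lceil72H\eps^{-4}\rceil,\qquad J=\sqrt T\,\eps^{-3/2}.
\]

To each $x\in X$ we attach a positive probability density $\gamma_x$ on a space of \emph{anchors} $z$, and we write
\[
\kappa(x,y)=\int\min\{\gamma_x(z),\gamma_y(z)\}\,dz .
\]
In case (i) the anchor space is a single point, so $\kappa=1$. We set $D=J$.

In case (ii), Schoenberg's theorem~\cite{Sch} gives a map $\iota$ from the finite set $X$ to a Euclidean space with $\|\iota(x)-\iota(y)\|_2^2=\bar d(x,y)^p$. Let $\gamma_x$ be the Gaussian density with mean $\iota(x)$ and covariance $\eps^{-2}I$. Then
\begin{equation}\label{eq-overlap}
\kappa(x,y)\le\int\sqrt{\gamma_x\gamma_y}\,dz=\exp\big(-\eps^2\,\bar d(x,y)^p/8\big).
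\end{equation}
We set $D=\big(8\eps^{-2}(J\ln(T+1)+2\ln(1/\eps))\big)^{1/p}$.

In both cases $\kappa(x,y)\ge1-\eps$ when $\bar d(x,y)\le1$. In case (ii) this is Pinsker's inequality.

Call a Markov matrix $Q$ on $X$ \emph{admissible} if $\mu(x)Q(x,y)$ is symmetric, $Q(x,x)\ge1/2$ for all $x$, and $Q(x,y)=0$ when $\bar d(x,y)>1$. For an anchor $z$, define the Metropolis chain
\[
Q_z(x,y)=Q(x,y)\min\{1,\gamma_y(z)/\gamma_x(z)\}\qquad(y\ne x),
\]
with the remaining probability on the diagonal. Put
\[
w_z(x)=\mu(x)\gamma_x(z),\qquad c_z(x,y)=w_z(x)Q_z(x,y).
\]
Then $c_z$ is symmetric, $Q_z(x,x)\ge1/2$, and $\int\sum_xw_z(x)\,dz=1$.

Let $\Lambda^Q_x$ be the distribution of $(z,y)$ obtained by drawing $z\sim\gamma_x$ and then $y\sim Q_z^T(x,\cdot)$, where $Q_z^T$ is the $T$-th power of $Q_z$. For a distribution $\nu$ on $X$, write $\nu\Lambda^Q=\sum_x\nu(x)\Lambda_x^Q$. Total variation distance is denoted by $\TV$. The next lemma is proved in Appendix A.

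\begin{lemma}\label{lm-merge}
There is a finitely supported distribution $\D$ on admissible matrices, not depending on $f$, such that for every $f$ with $s_0,s_1\ge\eps$,
\[
\E_{Q\sim\D}\,\TV(\nu_0\Lambda^Q,\nu_1\Lambda^Q)\le1-\In(f,r)+3\eps .
\]
\end{lemma}

\subsection{The attack}

Given $Q$ and $z$, put $h_{i,t}=Q_z^t\varphi_i$. The attacker can toss a coin of bias $h_{i,t}(y)$ with one query. It walks $t$ steps of $Q_z$ from $y$, draws a point from $\mu$ conditioned on the cell it has reached, and checks whether the label is $i$.

\begin{algorithm}[H]
\caption{Test$(i,t,y,y')$}
\begin{algorithmic}
\STATE Toss $T-1$ coins of bias $h_{i,t}(y)$. Let $U$ be one plus the number of heads.
\STATE Toss $T$ coins of bias $h_{i,t}(y')$. Let $V$ be the number of heads.
\STATE Accept with probability $\max\{0,1-V/U\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{FlowAttack}\label{alg-attack}
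\begin{algorithmic}
\REQUIRE A sample $u$ with $f(u)=0$.
\STATE Draw $Q\sim\D$. Let $y\in X$ be the center for the cell of $u$. Draw $z\sim\gamma_y$.
\STATE \emph{Forward stage.} For $t=0,\ldots,T-1$:
\STATE \quad Draw $y'\sim Q_z(y,\cdot)$.
\STATE \quad If Test$(0,t,y,y')$ accepts, set $y=y'$.
\STATE \emph{Backward stage.} For $t=T-1,\ldots,0$:
\STATE \quad $(*)$ Draw $y'\sim Q_z(y,\cdot)$ and toss a coin of bias $h_{1,t}(y')$. Repeat both until heads.
\STATE \quad If Test$(1,t,y',y)$ accepts, set $y=y'$.
\STATE $(*)$ Draw $u'$ from $\mu$ conditioned on the cell of $y$. Repeat until $f(u')=1$.
\STATE Output $u'$.
\end{algorithmic}
\end{algorithm}

If the lines marked $(*)$ need more than $(T+1)\eps^{-2}$ trials in total, the attack gives up and outputs $u$. It therefore makes at most $4T^2+(T+1)\eps^{-2}=O(H^2\eps^{-8})$ queries. The next lemma, proved in Appendix B, describes the two stages without this cutoff.

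\begin{lemma}\label{lm-flow}
Fix an admissible $Q$ and $i\in\{0,1\}$ with $s_i\ge\eps$. Let $Y_0\sim\nu_i$ and $Z\sim\gamma_{Y_0}$. Let $Y_1,\ldots,Y_T$ be produced by the forward stage with label $i$ in place of $0$.
\begin{enumerate}
\item[(a)] The pair $(Z,Y_T)$ has distribution $\nu_i\Lambda^Q$.
\item[(b)] $P(\bar d(Y_0,Y_T)>D)\le2\eps$.
\item[(c)] Let $i=1$, and start the backward stage from a pair with distribution $\nu_1\Lambda^Q$. Then its anchor and path are distributed as $(Z,Y_T,\ldots,Y_0)$, and the output has distribution $\mu_1$. The expected total number of trials in the lines $(*)$ is at most $(T+1)/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th-attack}]
Fix $Q$. Let $\psi(z,y)$ be the probability that the algorithm, entering the backward stage at $(z,y)$, finishes before the cutoff in a cell whose center is within $\bar d$-distance $D$ of $y$. By Lemma~\ref{lm-flow}(b), (c) and Markov's inequality, $\psi$ has mean at least $1-3\eps$ under $\nu_1\Lambda^Q$.

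In the actual attack the backward stage starts from $\nu_0\Lambda^Q$, by Lemma~\ref{lm-flow}(a). This lowers the mean of $\psi$ by at most $\TV(\nu_0\Lambda^Q,\nu_1\Lambda^Q)$. The forward stage moves farther than $D$ with probability at most $2\eps$. So with probability at least
\[
1-5\eps-\TV(\nu_0\Lambda^Q,\nu_1\Lambda^Q)
\]
the output has label $1$ and
\[
d(u,u')\le r/2+2rD+2rD+r/2=(1+4D)r .
\]
This radius is at most the stated $R$ in both cases. Averaging over $Q$ and using Lemma~\ref{lm-merge} gives the rate $\In(f,r)-8\eps$.
\end{proof}

\section{Information-theoretic safety against all query attacks}\label{sec-safe}

\subsection{Existence of a safe classifier}

This section shows that the loss in Theorem~\ref{th-attack} is necessary, even with far more queries.

\begin{theorem}\label{th-safe}
Let $p\in[1,2]\cup\{\infty\}$ and $0<\delta\le1/4$. There is $c>0$, depending only on $\delta$, such that the following holds for all large $n$ and all $n\le q\le\exp(n^{1/10})$. There are a distribution $\mu$ on $\I^n$, radii $r\ge1/n$ and
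\[
R\ge c\,(n/\ln^9q)^{\alpha(p)}\,r,
\]
and a secret classifier $f$ such that, for the $\ell_p$ distance,
\begin{enumerate}
\item[(a)] every realization of $f$ has $s_0,s_1\ge1/4$ and $\In(f,r)\ge1-\delta$;
\item[(b)] $f$ is $(q,R,\delta)$-safe.
\end{enumerate}
\end{theorem}

\subsection{The construction}\label{sec-constr}

The data are uniform on $\{-1,1\}^m$, with $m$ of order $n/\ln q$. A matrix $\Gamma\in\R^{n\times m}$ is public. The secret consists of $2^{L+b}$ independent \emph{terms}, and each term $a$ has two independent parts.
\begin{itemize}
\item Its \emph{cover} $O_a$ is defined by $L$ inequalities $\sigma\langle g,x\rangle>0$. Each uses an independent uniform row $g$ of $\Gamma$ and an independent uniform sign $\sigma$.
\item Its \emph{latch} $C_a$ is defined by $b$ inequalities $\sum_{l=1}^K\sigma_lx_{i_l}>0$, called gates. All positions $i_l\in\{1,\ldots,m\}$ and signs $\sigma_l$ are independent and uniform, and $K$ is odd.
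\end{itemize}
The classifier is
\begin{equation}\label{eq-f}
f(x)=1\ \text{ if $x\in O_a\cap C_a$ for some $a$},\qquad f(x)=0\ \text{ otherwise}.
\end{equation}
Here $b$ is a constant, and $K$ and $L$ are polynomial in $\ln q$.

A typical point of class $0$ lies in about $2^b$ covers and satisfies none of their latches. Changing $O(K)$ suitable coordinates would satisfy one of them, so the classes are close. But the attacker cannot locate these coordinates. A query near the sample does not change the gates, and a query far from the sample leaves the cover. Other terms can be learned, but entering their covers requires changing nearly $\sqrt m$ coordinates. Appendix C gives the parameters, the embedding into $\I^n$, and the proof of Theorem~\ref{th-safe}.

For $p\le2$ the resulting classifier on $\I^n$ is a function of the input rounded to $\{0,1\}^n$. Any such function agrees, inside the linear regions, with a bias classifier in the sense of~\cite{YG}. Indeed, the bias part of $-\Relu(\min_{i\in S}(2x_i-1))$ is the product of the rounded coordinates in $S$. These products and the constant span all functions on $\{0,1\}^n$.

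\begin{proof}[Proof of Theorem~\ref{th-main}]
For the upper bound, apply Theorem~\ref{th-attack} with $\eps=\delta/8$. Since $r\ge1/n$, \eqref{eq-H} gives $H=O(n\ln n)$. The attack makes $O(n^2\ln^2n)\le q$ queries, and $R/r=O((n\ln^3n)^{\alpha(p)})$.

For the lower bound, take $\mu$, $r$, $R$ and $f$ from Theorem~\ref{th-safe}. For every $q$-query attack, some realization has $\Ca(f,\A,R)\le\delta<1-2\delta\le\In(f,r)-\delta$. Hence $\G_p(n,q,\delta)\ge R/r$.
\end{proof}

\section{Concluding remarks}\label{sec-conc}

Secrecy can give unconditional safety against all attacks with a bounded number of queries, at radii where no robust classifier exists. Its value is nevertheless limited. For Euclidean perturbations, it multiplies the attainable radius by at most $\widetilde O(n^{1/4})$, and this exponent is attained.

Three questions are left open. The first is the exponent for $2<p<\infty$, where Theorem~\ref{th-attack} gives the upper bound $1/2$. The second concerns protecting both classes at once. The attack works in both directions, but Theorem~\ref{th-safe} protects only class $0$, as in the evasion of a detector. We do not know whether the full gain is possible in both directions simultaneously. The third is computational. The attack uses complete knowledge of $\mu$ and is not claimed to run in polynomial time, and the safe classifier has $\exp(O(\ln^{3/2}q))$ terms.

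\newpage
\appendix
\section*{Appendix}

\setcounter{section}{1}\setcounter{theorem}{0}
\subsection*{Appendix A. Proof of Lemma~\ref{lm-merge}}

Let $\Pi$ be the set of nonnegative matrices $\pi$ on $X\times X$ which vanish on pairs with $\bar d>1$, have total mass $|\pi|\le1$, and have both marginals at most $\mu/\eps$. It is compact and convex, and it does not depend on $f$. Three lemmas are needed.

\begin{lemma}\label{lm-match}
If $s_0,s_1\ge\eps$, there is $\pi\in\Pi$ with first marginal at most $\nu_0$, second marginal at most $\nu_1$, and $|\pi|\ge\In(f,r)$.
\end{lemma}
\begin{proof}
For $S\subset X$, let $N(S)$ be the set of points of $X$ within $\bar d$-distance $1$ of $S$. Consider nonnegative matrices which vanish on pairs with $\bar d>1$ and have marginals at most $\nu_0$ and $\nu_1$. They belong to $\Pi$, since $\nu_i\le\mu/\eps$. By the max-flow min-cut theorem, their largest mass is
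\[
\min_{S\subset X}\big[\nu_1(X\setminus S)+\nu_0(N(S))\big].
\]
Given $S$, let $B$ be the union of its cells. If the cell of $x\in X$ meets $B^r$, then $d(x,S)\le r/2+r+r/2$, so $x\in N(S)$. The bracket is therefore at least $\mu_1(\Omega\setminus B)+\mu_0(B^r)\ge\In(f,r)$.
\end{proof}

\begin{lemma}\label{lm-entropy}
Let $X_0,X_1,\ldots$ be a stationary Markov chain on $X$ with transition matrix $M$, where $M(x,x)\ge1/2$ for all $x$. Then
\[
\E\,\TV\big(M^T(X_0,\cdot),M^T(X_1,\cdot)\big)\le3\sqrt{H/(2T)} .
\]
\end{lemma}
\begin{proof}
Let $e_t$ be the conditional entropy of $X_t$ given $X_0$. Then $e_0=0$ and $e_t\le\ln|X|\le H$. For $t\ge1$, stationarity and the Markov property give
\[
I(X_1;X_t\mid X_0)=e_t-e_{t-1}.
\]
This conditional mutual information is nonincreasing in $t$, by the data processing inequality. Hence $I(X_1;X_{T+1}\mid X_0)\le H/T$.

The last quantity is the expected relative entropy of $M^T(X_1,\cdot)$ with respect to $M^{T+1}(X_0,\cdot)$. Put $\tau(x,y)=\TV(M^T(y,\cdot),M^{T+1}(x,\cdot))$. The inequalities of Pinsker and Jensen give $\E\,\tau(X_0,X_1)\le\sqrt{H/(2T)}$. Since $M(x,x)\ge1/2$, we also have $\E\,\tau(X_0,X_0)\le2\,\E\,\tau(X_0,X_1)$. The distance in the lemma is at most $\tau(X_0,X_0)+\tau(X_0,X_1)$.
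\end{proof}

For an admissible $Q$ put $\Delta_Q(\pi)=\sum_{x,y}\pi(x,y)\,\TV(\Lambda_x^Q,\Lambda_y^Q)$.

\begin{lemma}\label{lm-one}
For every $\pi\in\Pi$ there is an admissible $Q$ with $\Delta_Q(\pi)\le2\eps$.
\end{lemma}
\begin{proof}
For $x\ne y$ define
\[
Q(x,y)=\frac{\eps\,(\pi(x,y)+\pi(y,x))}{4\mu(x)} .
\]
These entries sum to at most $1/2$ in each row. Putting the rest on the diagonal gives an admissible matrix. For $x\ne y$,
\[
\pi(x,y)\min\{\gamma_x(z),\gamma_y(z)\}\le\frac4\eps\,c_z(x,y).
\]
Coupling the two anchors so that they agree as often as possible gives
\[
\TV(\Lambda_x^Q,\Lambda_y^Q)\le1-\kappa(x,y)+\int\min\{\gamma_x(z),\gamma_y(z)\}\,\TV\big(Q_z^T(x,\cdot),Q_z^T(y,\cdot)\big)\,dz .
\]
Multiply by $\pi(x,y)$ and sum. Since $\kappa\ge1-\eps$ on the support of $\pi$,
\[
\Delta_Q(\pi)\le\eps+\frac4\eps\int\sum_{x,y}c_z(x,y)\,\TV\big(Q_z^T(x,\cdot),Q_z^T(y,\cdot)\big)\,dz .
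\]
For each $z$, apply Lemma~\ref{lm-entropy} to $Q_z$ with the stationary distribution proportional to $w_z$. As $\int\sum_xw_z(x)\,dz=1$, we obtain
\[
\Delta_Q(\pi)\le\eps+\frac{12}\eps\sqrt{\frac H{2T}}\le2\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-merge}]
By Lemma~\ref{lm-one}, the open sets $\{\pi:\Delta_Q(\pi)<3\eps\}$ cover $\Pi$. Choose a finite subcover. Since $\Delta_Q(\pi)$ is linear in $\pi$, the minimax theorem gives a distribution $\D$ on the corresponding matrices such that $\E_{Q\sim\D}\Delta_Q(\pi)\le3\eps$ for all $\pi\in\Pi$.

Given $f$, take $\pi$ from Lemma~\ref{lm-match}, and add mass $1-|\pi|$ to complete it to a coupling of $\nu_0$ and $\nu_1$. By convexity of total variation,
\[
\TV(\nu_0\Lambda^Q,\nu_1\Lambda^Q)\le1-|\pi|+\Delta_Q(\pi).
\]
Averaging over $Q$ proves the lemma.
\end{proof}

\setcounter{section}{2}\setcounter{theorem}{0}
\subsection*{Appendix B. Proof of Lemma~\ref{lm-flow}}

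We drop the index $i$ and write $\varphi$, $s$, $\nu$ and $h_t$. The function $h_t$ depends on $z$. Let $a_t(y,y')$ be the probability that Test$(i,t,y,y')$ accepts.

Let $S\sim\mathrm{Bin}(T,h_t(y))$ and $V\sim\mathrm{Bin}(T,h_t(y'))$ be independent. The variable $U$ in the test is the size-biased version of $S$: for $k\ge1$,
\[
k\,P(S=k)=T\,h_t(y)\,P(U=k).
\]
Therefore
\begin{equation}\label{eq-acc}
h_t(y)\,a_t(y,y')=\frac1T\,\E\max\{S-V,0\}.
\end{equation}
Exchanging $y$ and $y'$ and subtracting gives
\begin{equation}\label{eq-net}
h_t(y)\,a_t(y,y')-h_t(y')\,a_t(y',y)=h_t(y)-h_t(y').
\end{equation}

\paragraph{Part (a).}
We claim that $(Z,Y_t)$ has density $w_z(y)h_t(y)/s$. For $t=0$ this is $\nu(y)\gamma_y(z)$. Suppose the claim holds for $t$. Then the density of $(Z,Y_{t+1})$ at $(z,y)$ is
\[
\frac1s\sum_{y'}c_z(y,y')\big[h_t(y)(1-a_t(y,y'))+h_t(y')a_t(y',y)\big].
\]
By \eqref{eq-net} the bracket equals $h_t(y')$. So the density is $w_z(y)h_{t+1}(y)/s$, which proves the claim. By reversibility,
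\[
w_z(y)h_T(y)/s=\sum_x\nu(x)\gamma_x(z)Q_z^T(x,y),
\]
and this is the density of $\nu\Lambda^Q$.

\paragraph{Part (b): the number of moves.}
Let $N$ be the number of times $t$ with $Y_{t+1}\ne Y_t$. By the claim above, \eqref{eq-acc}, and the symmetry of $c_z$,
\begin{equation}\label{eq-N}
\E N\le\frac1{2s}\sum_{t<T}\int\sum_{y,y'}c_z(y,y')\,\frac{\E|S-V|}T\,dz .
\end{equation}
We have
\begin{equation}\label{eq-second}
\frac{\E(S-V)^2}{T^2}\le(h_t(y)-h_t(y'))^2+\frac{h_t(y)+h_t(y')}T .
\end{equation}
The operator $Q_z$ is self-adjoint on $L^2(w_z)$. Its eigenvalues lie in $[0,1]$, because its diagonal entries are at least $1/2$. With inner products taken in $L^2(w_z)$,
\begin{align*}
\sum_{y,y'}c_z(y,y')(h_t(y)-h_t(y'))^2&=2\langle h_t,(I-Q_z)h_t\rangle\\
&\le2\langle h_t,(I-Q_z^2)h_t\rangle=2\|h_t\|^2-2\|h_{t+1}\|^2 .
\end{align*}
After summing over $t$ and integrating over $z$, the first term of \eqref{eq-second} thus contributes at most $2\sum_x\mu(x)\varphi(x)^2\le2s$. The second term contributes $2s$, since $\int\sum_yw_z(y)h_t(y)\,dz=s$ for every $t$.

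The weights $c_z(y,y')\,dz$, summed over $t$, have total mass $T$. So the Cauchy--Schwarz inequality in \eqref{eq-N} gives
\[
\E N\le\frac{\sqrt{4sT}}{2s}\le\sqrt{T/\eps}.
\]
Hence $P(N>J)\le\eps$. Each move has $\bar d$-length at most $1$, so (b) is proved in case (i).

\paragraph{Part (b): the displacement in case (ii).}
Fix a set of $j$ move times and the successive positions $x_0,\ldots,x_j$, where $x_l\ne x_{l-1}$. These data determine a path. A move from $x$ to $y$ has probability at most $Q_z(x,y)$, and staying has probability at most $1$. So the joint density of the path and the anchor is at most
\[
\frac1\eps\,w_z(x_0)\prod_{l=1}^jQ_z(x_{l-1},x_l)=\frac1\eps\,w_z(x_j)\prod_{l=1}^jQ_z(x_l,x_{l-1}).
\]
Use $Q_z\le Q$ off the diagonal on each side, and the reversibility of $Q$ on the right side. The density is then at most
\[
\frac1\eps\,\min\{\gamma_{x_0}(z),\gamma_{x_j}(z)\}\;\mu(x_0)\prod_{l=1}^jQ(x_{l-1},x_l).
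\]
Integrating over $z$ replaces the minimum by $\kappa(x_0,x_j)$. The products $\mu(x_0)\prod_lQ(x_{l-1},x_l)$ sum to at most $1$ over all $x_0,\ldots,x_j$. There are at most $(T+1)^J$ sets of at most $J$ move times. By \eqref{eq-overlap} and the definition of $D$,
\[
P\big(N\le J,\ \bar d(Y_0,Y_T)>D\big)\le\frac1\eps\,(T+1)^Je^{-\eps^2D^p/8}=\eps .
\]
Together with $P(N>J)\le\eps$, this proves (b).

\paragraph{Part (c).}
Suppose that step $t$ of the backward stage begins at a pair $(z,y)$ with density $w_z(y)h_{t+1}(y)/s$. Each trial in its line $(*)$ succeeds with probability $h_{t+1}(y)$. The selected point is $y'$ with probability $Q_z(y,y')h_t(y')/h_{t+1}(y)$. So the joint density of $z$ and a move from $y$ to $y'\ne y$ is
\[
c_z(y',y)\,h_t(y')\,a_t(y',y)/s .
\]
This is the density of $(Z,Y_t,Y_{t+1})$ at $(z,y',y)$. The densities for staying also agree, because the marginals at time $t+1$ agree. Given $Z$, both processes are Markov. By induction, the backward stage is therefore the time reversal of the forward stage.

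In particular, the last cell has distribution $\nu_1$, and the output has distribution $\mu_1$. The expected number of trials in step $t$ is
\[
\E\,\frac1{h_{t+1}(Y_{t+1})}\le\frac1s\int\sum_yw_z(y)\,dz\le\frac1\eps .
\]
For the last line $(*)$ it is $\E[1/\varphi(Y_0)]\le1/\eps$. The lemma is proved.\qed

\setcounter{section}{3}\setcounter{theorem}{0}
\subsection*{Appendix C. Proof of Theorem~\ref{th-safe}}

Put $\eps=\delta/28$. Let $b$ be the least integer with $\lambda:=2^b\ge\eps^{-3}$. Put $\ell=\lceil\ln(\lambda b(q+1)/\eps)\rceil$, and let $K$ be the least odd integer with $K\ge(2\ell\lambda b/\eps)^2$. Set
\[
\rho=\frac\ell{8K},\quad m=\Big\lfloor\frac{\rho n}{10}\Big\rfloor,\quad L=\Big\lceil\frac{\pi\ell}{\sqrt\rho}\Big\rceil,\quad\theta=\frac{\eps\sqrt m}{6\lambda L},\quad k=2\lambda bK,\quad W=3\sqrt{\ln n}.
\]
In this appendix $\pi$ is the usual constant, and implied constants depend only on $\delta$. We have $\ell=\Theta(\ln q)$, $k=\Theta(\ell^2)$, $m=\Theta(n/\ell)$, $L=\Theta(\ell^{3/2})$, $\theta=\Theta(\sqrt n/\ell^2)$ and $W=O(\sqrt\ell)$. Hence, for a constant $c'>0$,
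\begin{equation}\label{eq-ratio}
\frac\theta{Wk}\ge c'\Big(\frac n{\ln^9q}\Big)^{1/2}.
\end{equation}
Since $\ln q\le n^{1/10}$, for large $n$ we have $2Wk\le\theta$ and $k^2\le\eps m$.

Points of $\{-1,1\}^m$ are called vertices, $\mu$ is the uniform distribution on them, and $d_H$ is the Hamming distance. We first choose the public matrix.

\begin{lemma}\label{lm-matrix}
For large $n$ there is $\Gamma\in\R^{n\times m}$ of rank $m$ with the following properties.
\begin{enumerate}
\item[(1)] Its entries are at most $W$ in absolute value, and no row is orthogonal to a vertex.
\item[(2)] If $d_H(x,y)\ge\rho m$, then $\langle g,x\rangle$ and $\langle g,y\rangle$ have different signs for at least a fraction $\sqrt\rho/\pi$ of the rows $g$.
\item[(3)] Let $\beta(x)$ be the fraction of rows with $|\langle g,x\rangle|\le\theta$. Then $\E_{x\sim\mu}\,\beta(x)\le2\theta/\sqrt m$.
\end{enumerate}
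\end{lemma}
\begin{proof}
Take independent standard Gaussian entries. The rank condition and (1) hold with probability $1-o(1)$.

In (2), the angle between $x$ and $y$ is at least $2\arcsin\sqrt\rho\ge2\sqrt\rho$. So a row separates them with probability at least $2\sqrt\rho/\pi$. By Hoeffding's inequality and a union bound, (2) fails with probability at most $4^me^{-2n\rho/\pi^2}\le4^me^{-2m}=o(1)$.

The expectation over $\Gamma$ of $\E_x\beta(x)$ is at most $2\theta/\sqrt{2\pi m}$. So (3) fails with probability at most $1/\sqrt{2\pi}<1/2$.
\end{proof}

Fix this $\Gamma$. Let $f$ be the random classifier \eqref{eq-f}, and put $A(x)=\{a:x\in O_a\}$. For each $x$, the size of $A(x)$ is binomial with mean $2^{L+b}2^{-L}=\lambda$. Call $x$ \emph{stable} if $A(y)=A(x)$ for all vertices $y$ with $\|\Gamma(y-x)\|_\infty\le\theta$.

\begin{lemma}\label{lm-stable}
Over the choice of the terms and of $x\sim\mu$, the probability that $x$ is not stable is at most $\eps$.
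\end{lemma}
\begin{proof}
If $x$ is not stable, then for some term all $L$ values $\sigma\langle g,x\rangle$ are at least $-\theta$, and not all of them exceed $\theta$. For fixed $x$ and $\beta=\beta(x)$, the expected number of such terms is
\[
\lambda\big[(1+\beta)^L-(1-\beta)^L\big].
\]
This is at most $3\lambda L\beta$ when $L\beta\le1$. When $L\beta>1$, the number $3\lambda L\beta$ bounds any probability. Averaging over $x$ gives the bound $6\lambda L\theta/\sqrt m=\eps$.
\end{proof}

The next lemma shows that the two classes are close.

\begin{lemma}\label{lm-close}
With probability at least $1/2$ over the terms, $s_0,s_1\ge1/4$ and there is a family of disjoint subcubes $F$, each of dimension at most $k$, with
\[
\sum_F\min\{\mu_0(F),\mu_1(F)\}\ge1-28\eps .
\]
\end{lemma}
\begin{proof}
Call $x$ \emph{good} if it is stable, if $\big||A(x)|-\lambda\big|\le\eps\lambda$, and if the $bK|A(x)|$ positions read by the latches of $A(x)$ are all distinct. The second condition fails with probability at most $1/(\eps^2\lambda)\le\eps$, by Chebyshev's inequality. Given the second, the third fails with probability at most $k^2/m\le\eps$. With Lemma~\ref{lm-stable}, the expected measure of the points that are not good is at most $3\eps$. So this measure is at most $6\eps$ with probability at least $1/2$. Assume that this happens.

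Let $F(x)$ be the subcube through $x$ whose free positions are those read by the latches of $A(x)$. Let $x$ be good. Then $F(x)$ has dimension at most $k$, so every $y\in F(x)$ has $\|\Gamma(y-x)\|_\infty\le2Wk\le\theta$. Hence $A(y)=A(x)$ and $F(y)=F(x)$. It follows that the subcubes of good points are equal or disjoint. They cover measure at least $1-6\eps$.

On such a subcube, the gates of the terms in $A(x)$ are independent fair bits. So the fraction of class $0$ is
\[
(1-1/\lambda)^{|A(x)|}=e^{-v},\qquad\text{where }1-\eps\le v\le(1+\eps)(1+1/\lambda)\le1+2\eps .
\]
This fraction is within $\eps$ of $1/e$. Consequently $|s_0-1/e|\le7\eps$, and $s_0,s_1\ge1/4$. For each of the subcubes,
\[
\min\{\mu_0(F),\mu_1(F)\}\ge\frac{1/e-\eps}{1/e+7\eps}\,\mu(F)\ge(1-22\eps)\,\mu(F).
\]
Summing over them gives at least $(1-22\eps)(1-6\eps)\ge1-28\eps$.
\end{proof}

The last lemma shows that queries cannot exploit this closeness.

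\begin{lemma}\label{lm-hide}
Consider a $q$-query attack whose queries and output $y$ are vertices. Over the choice of the terms, the input $x\sim\mu$, and the coins of the attack,
\[
P\big(f(x)=0,\ f(y)=1,\ \|\Gamma(y-x)\|_\infty\le\theta\big)\le3\eps .
\]
\end{lemma}
\begin{proof}
Fix the coins of the attack. We exclude three events, each of probability at most $\eps$.

The first is that $x$ is not stable.

The second is that some gate of a term in $A(x)$ has sum at most $2\ell$ in absolute value at $x$. A sum of $K$ independent signs is odd, and it takes each value with probability at most $1/\sqrt K$. Latches are independent of covers. So this event has probability at most $\lambda b\cdot2\ell/\sqrt K\le\eps$.

To define the third, let $f'$ be the classifier obtained by deleting the terms in $A(x)$. Run the attack on $x$ with oracle $f'$, and list its queries and its output as $y_1,\ldots,y_{q+1}$, repeating points if necessary. Condition on $x$, on the set $A(x)$, and on all terms outside $A(x)$. This fixes the points $y_t$. For $a\in A(x)$, the latch still has its original distribution. The rows of its cover are still independent and uniform, with their signs determined by $x\in O_a$. Say that $y_t$ \emph{touches} $a\in A(x)$ in either of the following cases.
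\begin{itemize}
\item $d_H(x,y_t)\ge\rho m$ and $y_t\in O_a$. By Lemma~\ref{lm-matrix}(2), this has conditional probability at most $(1-\sqrt\rho/\pi)^L\le e^{-\ell}$.
\item $d_H(x,y_t)<\rho m$, and in some gate of $a$ at least $\ell$ of the $K$ summands read a position where $x$ and $y_t$ differ. This has conditional probability at most $b\binom K\ell\rho^\ell\le b(e/8)^\ell\le be^{-\ell}$.
\end{itemize}
Only one of the two cases applies to a given $y_t$. The third event is that some $y_t$ touches some $a\in A(x)$. Its probability is at most $\lambda(q+1)be^{-\ell}\le\eps$.

Suppose that $f(x)=0$ and none of the three events occurs. Let $a\in A(x)$, so that $x\notin C_a$. If $d_H(x,y_t)\ge\rho m$, then $y_t\notin O_a$. Otherwise each gate sum of $a$ changes by less than $2\ell$ and keeps its sign, so $y_t\notin C_a$. Thus no $y_t$ satisfies a term in $A(x)$, and $f(y_t)=f'(y_t)$ for all $t$.

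By induction on $t$, the runs with oracles $f$ and $f'$ coincide. So the true output $y$ satisfies no term in $A(x)$. If $\|\Gamma(y-x)\|_\infty\le\theta$, stability shows that $y$ lies in no other cover. Then $f(y)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-safe}]
Draw the terms conditioned on the event of Lemma~\ref{lm-close}. Place the vertices in $\I^n$ and choose the radii as follows, where $\mathbf 1$ is the all-ones vector.
\begin{itemize}
\item For $1\le p\le2$, send $x$ to $(\mathbf 1+x)/2$, padded with zeros. Put $r=k^{1/p}$ and $R=\frac12(\theta/(2W))^{1/p}$.
\item For $p=\infty$, send $x$ to $\mathbf 1/2+\Gamma x/(2Wm)$. Put $r=k/m$ and $R=\theta/(4Wm)$.
\end{itemize}
Both maps are injective, and $r\ge1/n$. By \eqref{eq-ratio}, $R/r\ge c\,(n/\ln^9q)^{\alpha(p)}$. Since $\|\Gamma(y-x)\|_\infty\le2Wd_H(x,y)$, two facts hold in both cases. A subcube of dimension at most $k$ has diameter at most $r$. Two vertices at distance at most $2R$ satisfy $\|\Gamma(y-x)\|_\infty\le\theta$.

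Extend $f$ to $\I^n$ by giving each point the label of a nearest vertex, with a fixed public rule for ties.

For (a), let $B$ be a Borel set and let $F$ be one of the subcubes of Lemma~\ref{lm-close}. If $B$ contains no vertex of $F$, then $F$ contributes $\mu_1(F)$ to the first term of \eqref{eq-int}. Otherwise $F\subset B^r$, and $F$ contributes $\mu_0(F)$ to the second term. Hence $\In(f,r)\ge1-28\eps=1-\delta$.

For (b), replace each query and the output of an attack by the corresponding nearest vertex. The labels do not change, and an output within distance $R$ of the input becomes a vertex within distance $2R$. So Lemma~\ref{lm-hide} applies. Conditioning the terms on an event of probability at least $1/2$ costs a factor $2$. Conditioning the input on class $0$ costs a factor $1/s_0\le4$. Therefore $\E_f\,\Ca(f,\A,R)\le24\eps\le\delta$.
\end{proof}

\end{document}
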